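\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\T}{\mathbb T}

\begin{document}
\title{About uniformly regular intersections\\ in codimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the level sets of Lipschitz metrically regular mappings from $\R^n$ to $\R^2$, $n\ge3$, both locally and globally (Lipschitz quotients). A nonempty closed nowhere dense set occurs if and only if its complement satisfies a John condition and carries an integer winding number which is bounded and nontrivial at every point and scale. The local result describes the intersections of uniformly regular pairs formed by an $n$-dimensional Lipschitz manifold and a Lipschitz graph of codimension two. We show that these intersections survive all small continuous deformations of the two sets, with a linear estimate.
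\end{abstract}

\section{Introduction}

\emph{Uniform regularity} of a collection of sets is the nonsmooth counterpart of transversality. Kruger and Thao \cite{KT} studied the constants that measure it and used them to estimate the speed of projection algorithms; see also \cite{LLM,DIL}. Such results tell how quickly a point of the intersection can be found, but not what the intersection looks like. For smooth manifolds, transversality settles this as well: the intersection is a manifold of the expected dimension, and small continuous deformations cannot destroy it. We ask what remains of these two facts for Lipschitz manifolds.

In coordinates, the question concerns level sets of mappings that are both Lipschitz and \emph{metrically regular}. Mappings with both properties on the whole space are the \emph{Lipschitz quotients} of Bates et al.\ \cite{BJLPS}. A Lipschitz quotient $\R^2\to\R^2$ is a homeomorphism followed by a complex polynomial, so its level sets are finite \cite{JLPS}; see also \cite{HM}. Level sets of real-valued quotients were studied by Randrianantoanina \cite{Ran}, and zeros of directionally differentiable regular mappings $\R^n\to\R^n$ by Fusek \cite{Fus}. The closest earlier result is due to Cs\"ornyei \cite{Cso}, who constructed a Lipschitz quotient $\R^3\to\R^2$ with a level set containing a plane. We know of no description of the sets that can occur for mappings $\R^n\to\R^2$ when $n\ge3$.

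This note gives such a description, both locally and globally (Theorem~\ref{main}). The criterion involves only the distance to the set and the first homology of its complement. It shows that complex algebraic hypersurfaces in $\C^k$, $k\ge2$, and an unbounded planar Sierpi\'nski carpet in $\R^3$ are level sets, whereas a hyperplane is never a whole level set. It also shows that the class of level sets is invariant under quasiconformal homeomorphisms of $\R^n$. The second classical fact survives in full: for a Lipschitz manifold and a Lipschitz graph of codimension two, the translations in the definition of uniform regularity can be replaced by arbitrary continuous displacements (Theorem~\ref{stable}). The arguments need finite dimension and codimension two, and nothing is claimed in other settings.

The proofs have topological predecessors. The necessity argument is a quantitative version, without properness, of Smale's observation that proper open mappings induce subgroups of finite index in fundamental groups \cite{Sma}. Converse results for compact manifolds are due to Walsh \cite{Wal}. Our construction uses Lipschitz versions of two moves from singularity theory: cutting a fold by swallowtails, and eliminating a circle of definite folds; see Saeki \cite{Sae} and Gay and Kirby \cite{GK}. We give explicit formulas for both moves and carry them out with uniform constants on infinitely many scales.

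Section~\ref{S2} contains the definitions and the statement of the characterization. Necessity and the stability theorem are proved in Section~\ref{S3}, and sufficiency in Section~\ref{S4}. Section~\ref{S5} applies the criterion to particular classes of sets.

All spaces are Euclidean, and $\R^2$ is identified with $\C$. We write $B_r(x)$ for a closed ball, $\B=B_1(0)$, and $s_+=\max\{s,0\}$. General position, tubular neighbourhoods and the disc theorem are used in their standard smooth forms \cite{Hir}.

\section{Uniform regularity of a pair of Lipschitz manifolds}\label{S2}

\begin{definition}[cf.\ \cite{KT}]\label{UR}
A pair $\{\Omega_1,\Omega_2\}$ is \emph{uniformly regular} at $\bar z\in\Omega_1\cap\Omega_2$ if, for some $\kappa,\delta>0$,
$$
(\Omega_1-\omega_1-a_1)\cap(\Omega_2-\omega_2-a_2)\cap\rho\B\ne\emptyset
$$
whenever $0<\rho\le\delta$, $\omega_i\in\Omega_i\cap B_\delta(\bar z)$ and $|a_i|\le\kappa\rho$.
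\end{definition}

A mapping $f$ \emph{covers} with constant $c>0$ on an open set $V$ if $f(B_r(x))\supset B_{cr}(f(x))$ whenever $B_r(x)\subset V$. We call $f$ \emph{regular} at a point if it is Lipschitz and covers on some neighbourhood of the point. For Lipschitz mappings this is metric regularity \cite{DR}, and it is preserved by bi-Lipschitz changes of coordinates. A \emph{Lipschitz quotient} is a mapping that is Lipschitz and covers on the whole space.

Regularity will be checked through the quantity
$$
\sigma_f(x):=\inf_{|v|=1}\ \limsup_{x'\to x}\frac{\langle v,f(x')-f(x)\rangle}{|x'-x|}.
$$
For a real function, this is the smaller of its rates of steepest ascent and descent. The next lemma collects known facts, cf.\ \cite{Iof,BJLPS}.

\begin{lemma}\label{basic}
Let $f$ be locally Lipschitz on an open set $V$.
\begin{enumerate}
\item[(i)] If $f$ covers with constant $c$, then $\sigma_f\ge c$. If $\sigma_f>c$ on $V$, then $f$ covers with constant $c$.
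\item[(ii)] Let $f$ cover with constant $c$, and let $B_{l/c}(x)\subset V$. Every unit speed path of length $l$ starting at $f(x)$ has a $(1/c)$-Lipschitz lift starting at $x$.
\item[(iii)] If $m(t,x)$ is a Lipschitz real function and $\sigma_{m(t,\cdot)}(x)$ is bounded away from zero near a point, then $(t,x)\mapsto(t,m(t,x))$ is regular at that point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first assertion is immediate. For the second, let $B_r(x)\subset V$ and $|y-f(x)|\le cr$. Minimize $|f(\cdot)-y|$ over the compact set of those $x'\in B_r(x)$ for which
$$
|f(x')-y|+c|x'-x|\le|f(x)-y|.
$$
Suppose that $f(x')\ne y$ at a minimizer. Then $|x'-x|<r$. Taking $v$ along $y-f(x')$, we find points $x''$ arbitrarily close to $x'$ with $|f(x'')-y|<|f(x')-y|-c|x''-x'|$. This is a contradiction.

(ii) Lift the vertices of a fine partition one after another, and apply the Arzel\`a--Ascoli theorem to the resulting polygonal paths.

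(iii) By (i), the functions $m(t,\cdot)$ cover with a common constant. To reach a nearby value, first change $t$ and then correct the second component by changing $x$.
\end{proof}

Let $\Omega_1,\Omega_2\subset\R^{N-2}\times\R^2$ and $\bar z\in\Omega_1\cap\Omega_2$. We say that the pair has \emph{type $(n,2)$} if, near $\bar z$,
\begin{itemize}
\item $\Omega_1$ is the image of a neighbourhood of $\bar x\in\R^n$ under a bi-Lipschitz embedding $\psi=(\psi_1,\psi_2)$ with $\psi(\bar x)=\bar z$;
\item $\Omega_2$ is the graph of a Lipschitz mapping $\varphi:\R^{N-2}\to\R^2$.
\end{itemize}
For $v\in\R^{N-2}$, set
$$
f_v(x):=\psi_2(x)-\varphi(\psi_1(x)+v).
$$
Near $\bar x$, the set $\psi^{-1}(\Omega_1\cap\Omega_2)$ is the zero set of $f_0$.

\begin{proposition}\label{sets}
If a pair of type $(n,2)$ is uniformly regular at $\bar z$, then the mappings $f_v$, for all small $v$, cover with a common constant on a common neighbourhood of $\bar x$. Conversely, if $f:\R^n\to\R^2$ is regular at a zero $\bar x$, then $\{\operatorname{gph}f,\R^n\times\{0\}\}$ is uniformly regular at $(\bar x,0)$.
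\end{proposition}

\begin{proof}
In Definition~\ref{UR}, take $\omega_1=\psi(x)$, the point $\omega_2\in\Omega_2$ over $\psi_1(x)+v$, $a_1=(0,w)$ with $|w|\le\kappa\rho$, and $a_2=0$. Since $\omega_1-\omega_2=(-v,f_v(x))$, we obtain $x'$ with
$$
f_v(x')=f_v(x)+w,\qquad|\psi(x')-\psi(x)|\le(1+\kappa)\rho.
$$
This proves the first assertion. For the second, let $\omega_1=(x,f(x))$ and $a_i=(u_i,w_i)$. Solve $f(x')=f(x)+w_1-w_2$ with $|x'-x|\le2\kappa\rho/c$. The point $(x'-x-u_1,-w_2)$ lies in both translated sets, and in $\rho\B$ if $\kappa$ is small.
\end{proof}

We now formulate the criterion. Given an open set $X\ne\R^n$ and a rectifiable path $\gamma$ in $X$, put
$$
d(x):=d(x,\R^n\setminus X),\qquad\ell(\gamma):=\int_\gamma\frac{ds}{d}.
$$
This is the quasihyperbolic length \cite{GO}. A path from $x$ with $\ell\le T$ has Euclidean length at most $(e^T-1)d(x)$, and $e^{-T}d(x)\le d\le e^Td(x)$ along it. For a homomorphism $\alpha:H_1(X;\Z)\to\Z$, a number $C\ge1$ and a point $x\in X$, consider the following conditions.
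\begin{enumerate}
\item[(C1)] $|\alpha(\gamma)|\le C\ell(\gamma)$ for every rectifiable loop $\gamma$ in $X$.
\item[(C2)] Some path with $\ell\le C$ joins $x$ to a point $x'$ with $d(x')\ge2d(x)$.
\item[(C3)] Some loop $\gamma$ through $x$ satisfies $\ell(\gamma)\le C$ and $\alpha(\gamma)\ne0$.
\end{enumerate}
When iterated, (C2) becomes the John condition: one can move away from the boundary at a linear rate. The other two conditions concern a single integer-valued class, which has to serve all points and scales at once.

\begin{theorem}\label{main}
Let $n\ge3$ and let $E\subset\R^n$ be nonempty and closed.
\begin{enumerate}
\item[(i)] $E$ is the zero set of a Lipschitz quotient $\R^n\to\R^2$ if and only if $E$ is nowhere dense and, for $X=\R^n\setminus E$, there are $\alpha$ and $C$ such that {\rm(C1)} holds, and {\rm(C2)} and {\rm(C3)} hold at all $x\in X$.
\item[(ii)] Let $\bar x\in E$. The set $E$ coincides near $\bar x$ with the zero set of a mapping into $\R^2$ that is regular at $\bar x$ if and only if there is an open ball $U$ centred at $\bar x$ with the following properties: $E\cap U$ is nowhere dense and, for $X=U\setminus E$, there are $\alpha$ and $C$ such that {\rm(C1)} holds, and {\rm(C2)} and {\rm(C3)} hold at all $x\in X$ near $\bar x$.
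\end{enumerate}
In both cases, the mapping can be chosen so that its winding number along each loop $\gamma$ in $X$ is $\alpha(\gamma)$.
\end{theorem}

By Proposition~\ref{sets}, part (ii) describes exactly the germs of the sets $\psi^{-1}(\Omega_1\cap\Omega_2)$ for uniformly regular pairs of type $(n,2)$, $n\ge3$.

\section{Winding numbers and stability}\label{S3}

A lift of a circle need not close up. The next lemma closes it at a larger scale.

\begin{lemma}\label{loop}
Let $f:V\to\C$ be $L$-Lipschitz and cover with constant $c$ on an open set $V\subset\R^n$. Put $T=\lceil(32L/c+1)^n\rceil$. Suppose that $\rho:=|f(x)|>0$ and $B_{8T\rho/c}(x)\subset V$. Then this ball contains a loop through $x$, of length at most $16T\rho/c$, along which $|f|\ge\rho$ and $f$ has nonzero winding number.
\end{lemma}

\begin{proof}
Starting at $x$, lift the circle $|w|=\rho$ traversed $T$ times. Let $x_j$ be the point reached after $j$ turns, $0\le j\le T$. From each $x_j$, lift the segment $[f(x),Tf(x)]$, and denote the endpoint by $y_j$. Then
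$$
f(y_j)=Tf(x),\qquad|y_j-x|\le(2\pi+1)T\rho/c<8T\rho/c.
$$
Comparing volumes, we see that the $T+1$ balls of radius $T\rho/(4L)$ centred at the $y_j$ cannot be disjoint. Hence $|y_j-y_k|\le T\rho/(2L)$ for some $j<k$. On the segment $[y_k,y_j]$ we have $|f-Tf(x)|\le T\rho/2$, so the argument of $f$ has zero increment along it.

Go from $x$ to $x_k$ and $y_k$ along the lifts, cross to $y_j$, and return through $x_j$. The winding number is $k-j$. The length is at most $(4\pi+3)T\rho/c$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{main}]
Let $E$ be the zero set of a Lipschitz quotient $f$, and put $K=L/c$. Since $f$ is open, $E$ is nowhere dense. Moreover, $cd\le|f|\le Ld$. Let $\alpha$ be the winding number of $f$. Then $2\pi|\alpha(\gamma)|\le K\ell(\gamma)$, which is (C1). A lift of $[f(x),2Kf(x)]$ ends at a point where $d\ge2d(x)$, and has $\ell\le K\log2K$. This is (C2). On the loop from Lemma~\ref{loop}, $d\ge\rho/L$. Thus $\ell\le16TK$, which gives (C3).

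In case (ii), choose $U$ so small that $d(x,E)\le|f(x)|/c$ on $U$. Since $d\le d(\cdot,E)$, the proof of (C1) is unchanged. Near $\bar x$ we have $d=d(\cdot,E)$, and the other two arguments apply.
\end{proof}

\begin{remark}
If $E$ is as in Theorem~\ref{main}, then $H_1(U\setminus E)\ne0$ for every small open ball $U$ centred on $E$ (near $\bar x$, in the local case). By Alexander duality, $\check H^{n-2}_c(E\cap U)\ne0$. Thus $E$ has topological dimension at least $n-2$ at each such point.
\end{remark}

The Lyusternik--Graves theorem \cite{DR} allows perturbations with a small Lipschitz constant. In codimension two, a small supremum norm suffices.

\begin{theorem}\label{stable}
Let a pair of type $(n,2)$ be uniformly regular at $\bar z$. Then there are $\kappa,\delta>0$ with the following property. For $0<\rho\le\delta$, points $\omega_i\in\Omega_i\cap B_\delta(\bar z)$ and continuous mappings $a_i:\Omega_i\to\kappa\rho\B$, there exist $z_i\in\Omega_i\cap B_\rho(\omega_i)$ such that
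$$
z_1-\omega_1-a_1(z_1)=z_2-\omega_2-a_2(z_2).
$$
\end{theorem}

\begin{proof}
Write $\omega_1=\psi(x_0)$, and let $\omega_2$ lie over $\psi_1(x_0)+v_0$. Put $g=f_{v_0}-f_{v_0}(x_0)$, and let $\tau>0$ be small. Constants below do not depend on $\omega_1$, $\omega_2$ or $\tau$. By Proposition~\ref{sets} and Lemma~\ref{loop}, a ball $B_{C_1\tau}(x_0)$ contains a loop along which $|g|\ge\tau$ and $g$ has nonzero winding number. Extend the loop to a continuous mapping $D$ from the unit disc into this ball.

Let $L\ge1$ be a Lipschitz constant of $\varphi$. For $|\zeta|\le1$ and $|v|\le\tau/(2L)$, let $z_1=\psi(D(\zeta))$, and let $z_2$ be the point of $\Omega_2$ over $\psi_1(D(\zeta))+v_0+v$. Then $|z_i-\omega_i|\le C_2\tau$, and
$$
\Phi(\zeta,v):=(z_1-\omega_1)-(z_2-\omega_2)=\bigl(-v,\ f_{v_0+v}(D(\zeta))-f_{v_0}(x_0)\bigr).
$$
The second component differs from $g(D(\zeta))$ by at most $\tau/2$. Therefore $|\Phi|\ge\tau/(2L)$ on the boundary of its domain, and $\Phi$ is homotopic there, without zeros, to $(-v,g(D(\zeta)))$. Its Brouwer degree is thus nonzero. Hence $\Phi-a_1(z_1)+a_2(z_2)$ has a zero whenever $|a_i|<\tau/(4L)$. Take $\tau=\rho/C_2$.
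\end{proof}

\section{Regular mappings with a given zero set}\label{S4}

We construct the logarithm of the required mapping. It takes values in the cylinder $\T:=\C/2\pi i\Z$, and its increments are always understood through continuous lifts. We begin with a rough approximation and insert \emph{bubbles}, each covering a large disc. A bubble fails to be regular along finitely many arcs. We then remove each arc with the help of another bubble.

\subsection{Bubbles}

Write points of $\R^n$ as $(y,z)\in\C\times\R^{n-2}$, with $y=re^{it}$. Fix $\varepsilon=0.01$ and $M\ge100$, and put
$$
q(t,r):=\max_\pm\bigl\{1\pm2\varepsilon\cos100t-|r-2\mp\varepsilon|\bigr\},\qquad h_0:=r+M(q-|z|)_+ .
$$
For $r<1.99$ we have $\partial_rh_0\ge1$. Let $h_1$ be the convolution of $h_0$ with an even smooth kernel of small support. Let $\chi$ be a smooth cut-off which equals $1$ on $[0.5,1.9]$ and is supported in $(0.4,1.95)$. Set
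$$
h:=h_0+\chi(r)(h_1-h_0),\qquad\beta(y,z):=h(t,r,z)e^{it}.
$$
If the support of the kernel is small enough, the Lipschitz mapping $\beta$ has the following properties.
\begin{itemize}
\item $\beta(y,z)=y$ unless $0.9<r<3.1$ and $|z|<1.1$. On the \emph{block} $\{|y|\le4,\ |z|\le4\}$, we have $|\beta|\le1.1M$.
\item $\partial_rh\ge1/2$ for $r<1.99$, and $\beta$ is a smooth submersion for $r<1.9$.
\item $(\beta,z)$ maps a neighbourhood of the origin in $\{r<1.9\}$ diffeomorphically onto $\{|w|<0.8M\}\times\{|z|<\varepsilon\}$. We call this neighbourhood the \emph{sheet}.
\end{itemize}
The \emph{crests} are the components of the two sets
$$
\{z=0,\ r=2\pm\varepsilon,\ \pm\cos100t\ge-1/2\}.
$$
They are disjoint arcs, each of angular length less than $0.05$.

\begin{lemma}\label{bubble}
Off the crests and the axis $y=0$, we have $\sigma_{h(t,\cdot)}\ge1/2$. Consequently, $\beta$ is regular off the crests.
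\end{lemma}

\begin{proof}
For $r<1.99$, use monotonicity in $r$. Otherwise $h=h_0$. If $q\le|z|$, change $r$ in either direction and increase $|z|$ at the same rate. Along this ray, $h=r$.

If $q>|z|$, we can descend by increasing $|z|$. We can ascend by decreasing $|z|$ if $z\ne0$, and by changing $r$ unless $r$ is a local maximizer of $q(t,\cdot)$. These maximizers are the values $r=2\pm\varepsilon$ with $\pm\cos100t>-1/2$. Now apply Lemma~\ref{basic}~(iii).
\end{proof}

Prolong each crest at both ends, keeping $t$ strictly monotone. First continue a little along the same circle, then move to a small $z\ne0$, and then decrease $r$ to $1.8$. We obtain pairwise disjoint smooth arcs, the \emph{prolongations}. Each is a graph over a $t$-interval $J$ of length less than $0.1$, and $h\ge0.7M$ on it.

At every point of a prolongation outside its crest, there is a vector $e$ in the $(r,z)$-space such that
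\begin{equation}\label{asc}
\partial_eh\ge\mathrm{const}>0\quad\text{almost everywhere near the point}.
\end{equation}
Indeed, on the first part only the other term in the definition of $q$ is active, and we take $e=\mp\partial_r$. Where $z\ne0$ and $r>1.96$, we take $e=(0,-z)$. Where $r<1.99$, we take $e=\partial_r$.

A mapping $F_1$ has a \emph{bubble at $p$ of radius $R_p$} if, in some affine coordinates centred at $p$, it equals $F_1(p)+(R_p/M)\beta$ on the block.

\subsection{Filling a circle}

The next lemma replaces a circle of possible local minima of the modulus by a regular mapping onto a disc.

\begin{lemma}\label{fill}
Let $g(t,x)=m(t,x)e^{it}$, where $t\in\R/2\pi\Z$ and $x=(x_1,x')\in\R\times\R^{n-2}$ is small. Suppose that $m$ is Lipschitz and $0.9<m<1.1$. Suppose also that, near each point of the circle $x=0$, one of the following holds for some $c>0$:
\begin{enumerate}
\item[(a)] $\partial_{x_1}m\ge c$ almost everywhere;
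\item[(b)] $m$ increases at a rate at least $c$ when $x'$ moves radially outwards, and $\sigma_{m(t,\cdot)}(x)\ge c$ for $x\ne0$.
\end{enumerate}
Then $g$ can be changed inside an arbitrarily thin tube around the circle to a Lipschitz mapping, with modulus less than $1.1$, that is regular at every point of the tube.
\end{lemma}

\begin{proof}
By compactness, we may use one constant $c$ on a thin tube. Let $L$ be a Lipschitz constant of $m$. Fix $A>\max\{1,4L/c\}$ and a small $\delta>0$, and put
$$
\xi=x_1/\delta,\qquad\eta=A|x'|/\delta,\qquad s=|\xi|+\eta.
$$
Let $\chi_0$ be the continuous function which equals $1$ on $[0,3]$, vanishes on $[7,\infty)$ and is affine in between. Define
$$
m_0:=s+\chi_0(s)\bigl(|\eta-1|-\eta\bigr).
$$
This function increases with $|\xi|$ at a rate at least $3/4$. On $\xi=0$, it equals $|\eta-1|$ for $\eta\le3$ and increases at a rate at least $1$ afterwards. Thus $m_0$ vanishes only at $(\xi,\eta)=(0,1)$. At all other points, as a function of $x$, it has rates of ascent and descent bounded away from zero. Also, $m_0=s$ for $s\ge7$, and $m_0\le8$ for $s\le8$.

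Choose a smooth function $\mu$ of modulus one on $\{\eta\ge0\}\setminus\{(0,1)\}$ such that
\begin{equation}\label{mu}
\mu=\frac{\xi+i(\eta-1)}{|\xi+i(\eta-1)|}\ \text{ near }(0,1),\qquad\mu=1\ \text{ for }s\ge7.
\end{equation}
To obtain it, take the phase of $(\xi+i\eta-i)/(\xi+i\eta+i)$. Near $(0,1)$, this phase differs from the first expression in \eqref{mu} by a smooth factor. For $s\ge3$, it has positive real part. Both requirements can therefore be met by cutting off arguments.

Set
$$
g^*:=\min\{m,\,m_0/10\}\,\mu\,e^{it}.
$$
This mapping is Lipschitz and equals $g$ for $s\ge11$.

For $s<8$, we have $g^*=m_0\mu e^{it}/10$. Away from the zeros of $m_0$, use $t+\arg\mu$ as a new coordinate and apply Lemma~\ref{basic}~(iii). At a zero, $x\mapsto(\xi,\eta)$ is a submersion and $(\xi,\eta)\mapsto m_0\mu$ is locally bi-Lipschitz. Hence $g^*$ is regular for $s<8$.

For $s>7$, we have $g^*=\min\{m,s/10\}e^{it}$. Both $m$ and $s$ can be decreased at a definite rate by changing $x$, so their minimum can be decreased too. To ascend, we increase both along one ray. In case (b), move $x'$ radially outwards. In case (a), use the direction $(1,2x'/(A|x'|))$, replacing $x'/|x'|$ by any unit vector if $x'=0$. Along this direction, $s$ grows at a rate at least $1/\delta$, and $m$ at a rate at least $c-2L/A>c/2$. Lemma~\ref{basic}~(iii) applies again.
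\end{proof}

Let $F_1$ be a locally Lipschitz mapping from an open set $W\subset\R^n$ into $\T$, with bubbles at $p$ and $p'$. We allow $p=p'$. Consider a crest of the first bubble, with prolongation $\gamma_0$ over the interval $J$. We say that the second bubble \emph{serves} this crest if there is a path from $p$ to $p'$, called a \emph{route}, with two properties:
\begin{itemize}
\item $F_1$ is a smooth submersion near the route;
\item when $F_1$ is lifted along the route, the image of the route and the sector
$$
\{F_1(p)+\rho e^{it}\mid0\le\rho\le1.1R_p,\ t\in J\}
$$
lie in the open disc $D$ of radius $0.8R_{p'}$ centred at the terminal value.
\end{itemize}

\begin{lemma}\label{remove}
Suppose that a crest is served. Let $\Lambda$ be a finite union of points and compact smooth curves, disjoint from $\gamma_0$. Then $W\setminus\Lambda$ contains a smooth embedded circle $\gamma\supset\gamma_0$ with the following property. For every sufficiently thin tube around $\gamma$, there is a Lipschitz function $W\to\C$, supported inside the tube, whose sum with $F_1$ is regular at every point of the tube.
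\end{lemma}

\begin{proof}
From both ends of $\gamma_0$, decrease $r$ to zero, move along the axis to $p$, and follow the route. This gives a path $\gamma_1:[0,1]\to W$ which contains $\gamma_0$ and has both ends in the sheet at $p'$. Its lifted image $w$ lies in $D$, and takes the value at the centre of $D$ at both ends. Outside $\gamma_0$, the path lies where $F_1$ is a smooth submersion. After a small perturbation there, $w$ is a smooth immersion outside $\gamma_0$ and near its ends. On $\gamma_0$, we use a parameter affine in $t$ and have
$$
w=F_1(p)+H(t)e^{it},
$$
with $H$ positive and Lipschitz.

\emph{An immersed disc.} Choose a smooth field $\nu$ transversal to $w$ and equal to $e^{it}$ along $\gamma_0$. Let $\bar w$ be obtained from $w$ by replacing $H$ with a close smooth approximation $\bar H$, equal to $H$ near the ends of $J$. There is $u_0>0$, independent of this approximation, such that
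$$
\iota_0(s,u):=\bar w(s)+u\nu(s)
$$
immerses the rectangle $(0,1)\times(-u_0,u_0)$ into $D$. Indeed, along $\gamma_0$ this is a polar coordinate mapping.

Choose $s_0>0$ and $s_1<1$ so close to the ends that $\gamma_1(s_0)$ and $\gamma_1(s_1)$ lie in the sheet at $p'$. Map the annular sector $\{|m-1|\le1/2,\ 0\le\vartheta\le\pi\}$ into the rectangle by
$$
me^{i\vartheta}\longmapsto\bigl(s_0+(s_1-s_0)\vartheta/\pi,\ u_0(1-m)\bigr).
$$
By the disc theorem, this extends to a smooth embedding of $\{|\zeta|<2\}$ into the rectangle. Composing with $\iota_0$ gives an immersion $\iota:\{|\zeta|<2\}\to D$. We require $|\bar H-H|<u_0/20$.

\emph{The circle.} The sheet at $p'$ is the product of $D$ and a ball, with $F_1$ as the projection. We can therefore lift the arc $\iota(e^{i\vartheta})$, $\pi\le\vartheta\le2\pi$, so that it closes up $\gamma_1|_{[s_0,s_1]}$ smoothly. Since $n\ge3$, a $C^1$-small perturbation outside $\gamma_0$ makes the resulting closed curve $\gamma$ embedded and disjoint from $\Lambda$. Near $\gamma$ we then have
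$$
F_1=\iota\circ g\pmod{2\pi i\Z},\qquad0.9<|g|<1.1.
$$
The argument of $g$ is smooth near $\gamma$ and restricts to a diffeomorphism of $\gamma$ onto the circle. Along $\gamma_0$, this argument is an affine function of $t$, and $|g|$ is a decreasing affine function of $h$ for each fixed $t$.

\emph{Tubular coordinates.} Take $\arg g$ as the first coordinate. Near the crest, take $x=(r-r_0,z)$ as the other coordinates, where $r_0$ is the radius of the crest. By Lemma~\ref{bubble} and the formula for $h_0$, condition (b) of Lemma~\ref{fill} holds near the crest.

At every other point of $\gamma$, some vector in the $x$-space increases $|g|$ at a definite rate throughout a neighbourhood. This follows from \eqref{asc} on $\gamma_0$, and from submersivity elsewhere. Such vectors form a convex cone. Just beyond both ends of the crest, the same vector $\partial_r$ or $-\partial_r$ has this property. A partition of unity gives a smooth unit field which equals this vector near the crest and increases $|g|$ everywhere else on $\gamma$. Its orthogonal complement is an orientable bundle over a circle, hence trivial. After an orthogonal change of $x$ depending on the first coordinate, the field is $\partial_{x_1}$.

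Lemma~\ref{fill} now gives $g^*$. The required function is $\iota\circ g^*-\iota\circ g$.
\end{proof}

\subsection{Proof of sufficiency in Theorem~\ref{main}}

We treat both parts together, and indicate the changes needed for (ii).

\medskip\noindent\emph{Step 1. A rough logarithm.}
Choose a continuous mapping $\theta_0:X\to\R/2\pi\Z$ with winding number $\alpha$. In each component of $X$, fix a base point and put
$$
u(x):=\inf_\gamma\bigl(2\pi C\ell(\gamma)-\Delta_\gamma\theta_0\bigr).
$$
Here $\gamma$ runs over rectifiable paths from the base point to $x$, and $\Delta_\gamma$ denotes the increment along $\gamma$. Closing $\gamma$ with a fixed return path and using (C1), we see that $u$ is finite. Concatenation of paths shows that $\theta:=\theta_0+u$ satisfies $|\Delta_\gamma\theta|\le2\pi C\ell(\gamma)$ for every path. Thus
$$
G:=\log d+i\theta:X\to\T
$$
has winding number $\alpha$ and derivative bounded by a constant multiple of $1/d$.

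\medskip\noindent\emph{Step 2. Following a segment.}
There is a constant $A$ with the following property. Given $x\in X$ and $w\in\C$, there is a path from $x$ with $\ell\le A(1+|w|)$, along which the increment of $G$ stays within $A$ of $[0,w]$ and ends within $A$ of $w$.

To see this, use three kinds of moves.
\begin{itemize}
\item A path from (C2) raises $\operatorname{Re}G$ by an amount in $[\log2,C]$.
\item Going halfway to a nearest boundary point lowers $\operatorname{Re}G$ by $\log2$.
\item A loop from (C3), traversed in either direction, leaves $\operatorname{Re}G$ unchanged. It changes $\operatorname{Im}G$, with either sign, by an amount in $[2\pi,2\pi C^2]$.
\end{itemize}
Each move has $\ell\le C$. Divide $[0,w]$ into steps of length at most one. At each step, use boundedly many moves of the first two kinds to bring the real error below $C$. Then use boundedly many loops to bring the imaginary error below $2\pi C^2$. The errors do not accumulate.

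In case (ii), this argument works for $w$ in any fixed bounded set, provided that $x$ is close enough to $\bar x$.

\medskip\noindent\emph{Step 3. A piecewise affine approximation.}
Take the dyadic Whitney decomposition of $X$ \cite{Ste}, and triangulate it by coning inductively from the centres of the faces. Each simplex of positive dimension has diameter comparable with $d$ on it. Only finitely many vertex stars occur, up to translations and dyadic dilations.

Colour the vertices with finitely many colours, so that adjacent vertices have different colours. Assign to each colour a coset of $2\pi\Z[i]$ in $\C$. For a generic assignment, no three points from three different cosets are collinear. Move the value of $G$ at each vertex by a bounded amount into the assigned coset, and interpolate the lifted values affinely.

The resulting mapping $F_0$ differs from $G$ by a bounded continuous function $X\to\C$. It has rank two on every simplex of dimension at least two. Its increments along edges form a finite set. Hence there are finitely many \emph{types} of stars, where a type now includes the increments of $F_0$.

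We also make $F_0$ smooth near the barycentre of each facet. There it is the sum of an affine mapping and $|\lambda|w$, where $w\in\C$ and $\lambda$ is an affine function defining the facet. Using a cut-off, replace $|\lambda|$ near the barycentre by $(\lambda^2+\epsilon^2)^{1/2}$. For small $\epsilon$, the restrictions to the hyperplanes $\lambda=\mathrm{const}$ remain submersions. So the mapping remains regular in this region. It is now a smooth submersion in the open $n$-simplices and near the barycentres of the facets. We make this change once for each type and keep the notation $F_0$.

\medskip\noindent\emph{Step 4. Bubbles and their servers.}
Let $\Delta$ be an $n$-simplex. For each dyadic subinterval $I$ of an edge, of generation $j\ge0$, let $\Delta_I\subset\Delta$ be the copy of $\Delta$ with edge $I$ obtained by a homothety of ratio $2^{-j}$. Call its barycentre $p$ a \emph{site}, and put $\lambda_p=2^{-j}$. The barycentre of $\Delta$ is the \emph{root}. Every other site has a \emph{parent}, obtained by doubling $I$.

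Let $s_p$ be the side of the Whitney cube containing $\Delta$. The distance from $p$ to $\partial\Delta$ and to the other sites is at least a fixed multiple of $\lambda_ps_p$. We may assume that the smoothing regions are small and stay away from the sites.

Near $p$, choose affine coordinates in which $F_0=F_0(p)+\kappa\lambda_py$. Make the choice once for each type of simplex and rescale it for the different sites. If $\kappa>0$ is small, the blocks are disjoint and lie in the region where $F_0$ is affine. On each block, put
$$
F_1:=F_0(p)+\kappa\lambda_p\beta,\qquad M=R/\kappa,
$$
and let $F_1=F_0$ elsewhere. The bubble at $p$ has radius $R\lambda_p$. We show that all crests are served when $R$ is large.

Suppose that $p$ is not a root. Join it to its parent by a segment, going around any other block that it meets. Enter and leave the two terminal blocks along their axes. On this route $F_1=F_0$, and its oscillation is $O(\lambda_p)$, independently of $R$. For large $R$,
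$$
1.1R\lambda_p+O(\lambda_p)<0.8\cdot2R\lambda_p.
$$
So the parent serves every crest at $p$.

Suppose that $p$ is a root, and let $t_0$ be the midpoint of the interval $J$ of a crest. Apply Step 2 with $w=0.55Re^{it_0}$. Push the path, within the stars that it meets, to a path through barycentres of consecutive $n$-simplices and facets. It ends at a root $p'$. Go around the blocks as before. These changes only replace $A$ by a constant $A'$ independent of $R$. Measured from $F_1(p)$, the sector associated with the crest lies within $0.61R$ of $w$. Hence the sector and the image of the route lie within $0.61R+2A'$ of the terminal value. For large $R$, this is less than $0.8R$.

In case (ii), the last argument applies to all roots near $\bar x$. We leave the crests of the other roots untouched.

Finally, mark in every sheet four points at which $\beta=\frac12Mi^k$, $k=0,1,2,3$. They do not lie on the prolongations. We choose $R$ so large that, for every unit vector $v$ and every point $x$ of the interval $I$ defining $p$, one of these points $x'$ satisfies
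\begin{equation}\label{mark}
\langle v,F_1(x')-F_1(x)\rangle\ge\lambda_p.
\end{equation}
This is possible because the left-hand side can be made at least $R\lambda_p/3-O(\lambda_p)$. From now on, $R$ is fixed.

\medskip\noindent\emph{Step 5. Removing all crests with uniform constants.}
Normalize the data at a site $p$ by moving $p$ to the origin, dividing lengths by $\lambda_ps_p$, and dividing increments of $F_1$ by $\lambda_p$. Only finitely many normalized configurations are involved in Step 4. For roots, this holds because a route passes through boundedly many simplices. For the other sites, it holds because the barycentric coordinates of a site of generation $j$ are multiples of $2^{-j}/(n+1)$, and only boundedly many generations are involved near its route.

Choose the routes once for each configuration. Let $W_p$ be a small open neighbourhood of the block at $p$, its routes and the blocks of its servers, again chosen once for each configuration. We can arrange the following.
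\begin{itemize}
\item The closure of $W_p$ is compact in $X$ and misses the $1$-skeleton.
\item Each $W_p$ meets boundedly many other such sets, and this family is locally finite off the $1$-skeleton.
\item The normalized data range over a finite set. These data consist of $W_p$, the restriction of $F_1$ to it, and the positions and scales of the sites whose sets meet $W_p$.
\end{itemize}

Colour the sites with finitely many colours, so that intersecting sets $W_p$ have different colours. Treat the colours in turn. At each site of the current colour, use Lemma~\ref{remove} to choose disjoint circles in $W_p$ for its crests. Require them to avoid the marked points, the other prolongations and all circles chosen earlier. Make the same choice whenever the normalized data, including the earlier circles meeting $W_p$, are the same.

By induction on the colours, only finitely many normalized circles occur. Consequently, the normalized distance from a circle to the other circles, to the marked points and to $\partial W_p$ has a positive lower bound. We can therefore choose pairwise disjoint tubes that miss the marked points. Modify $F_1$ in each of them by Lemma~\ref{remove}, once for each normalized configuration. Denote the result by $F$.

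The changes made for a site $p$ are $O(\lambda_p)$. Hence $F$ is continuous, agrees with $F_0$ on the $1$-skeleton, and differs from $G$ by a bounded continuous function $X\to\C$. Since there are finitely many normalized pieces, its derivative is bounded by $L/d$ off the $1$-skeleton, for some $L$. This skeleton has codimension at least two, so $F$ is locally Lipschitz on $X$ with the same bound.

We claim that, for some $c>0$,
\begin{equation}\label{lower}
\sigma_F\ge c/d
\end{equation}
on $X$ in case (i), and near $\bar x$ in case (ii). There are three kinds of points.
\begin{itemize}
\item On the closed tubes, blocks and smoothing regions, $F$ is regular at every point, since every crest lies inside a tube. Compactness and finiteness of the normalized pieces give \eqref{lower}.
\item Any other point off the $1$-skeleton lies in the relative interior of a simplex of dimension at least two. On this simplex, $F$ is affine near the point and has rank two, with finitely many normalized derivatives.
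\item A point $x$ of an edge lies in a dyadic interval of every generation. The corresponding marked points are within $O(\lambda_pd(x))$ of $x$, and $F=F_1$ at them. So \eqref{lower} follows from \eqref{mark}.
\end{itemize}

\medskip\noindent\emph{Step 6. Conclusion.}
Put $f=e^F$ on $X$, and $f=0$ elsewhere. Then $|f|$ is comparable with $d$, and the derivative of $f$ is bounded on $X$. Thus $f$ is Lipschitz on $\R^n$. Its zero set is $\R^n\setminus X$, and its winding number is $\alpha$. By \eqref{lower}, $\sigma_f=|f|\sigma_F>c'$ for some $c'>0$, on $X$ or on its part near $\bar x$, respectively.

It remains to consider $x\in E$. Since $E$ is nowhere dense, there are points $x_j\in X$ tending to $x$. Given a small $y\ne0$, join $f(x_j)$ to $y$ by a path in $\C\setminus\{0\}$ of length $|y|+o(1)$. Lift it from $x_j$ piece by piece, using Lemma~\ref{basic}. The lift stays at a positive distance from $E$ because $f$ is Lipschitz, so it can be continued to the end. Passing to a limit of the endpoints, we obtain $x'$ with $f(x')=y$ and $|x'-x|\le|y|/c'$. Hence $\sigma_f(x)\ge c'$. Lemma~\ref{basic}~(i) completes the proof.\qed

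\section{Applications to particular sets}\label{S5}

Throughout this section, $n\ge3$, and a \emph{level set} is a level set of a Lipschitz quotient $\R^n\to\R^2$. For subsets of a hyperplane, the criterion becomes a colouring problem. The two-ball requirement below resembles Condition~B of David and Semmes \cite{DS}.

\begin{corollary}\label{colour}
A nonempty closed subset $E$ of $\Pi=\R^{n-1}\times\{0\}$ is a level set if and only if the components of $\Pi\setminus E$ can be coloured with finitely many colours so that the following holds for some $\epsilon>0$. For all $e\in E$ and $r>0$, the set $B_r(e)\cap\Pi$ contains two balls of $\Pi$ of radius $\epsilon r$ which miss $E$ and have different colours.
\end{corollary}

\begin{proof}
Condition (C2) always holds: move vertically away from $\Pi$. By the Mayer--Vietoris sequence, the homomorphisms $\alpha$ are given by locally constant functions $u:\Pi\setminus E\to\Z$. The value $\alpha(\gamma)$ is the signed sum of $u$ over the crossings of $\gamma$ with $\Pi$.

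Given a colouring, let $u$ number the colours. Write $x=(x',x_n)$. The function equal to
$$
\exp\bigl(\pi i\,u(x')(1+x_n/d(x',E))\bigr)\quad\text{for }|x_n|<d(x',E),
$$
and to $1$ elsewhere, has winding number $\alpha$ and derivative $O(1/d)$. This gives (C1). For (C3), take $e\in E$ nearest to $x$ and $r=d(x)$. Use the vertical rectangle with heights $\pm r$ through the centres of the two balls, and join it to $x$ by a vertical and a horizontal segment.

Conversely, apply (C3) at the point above $e$ whose height is a small fixed multiple of $r$. The loop lies in $B_{r/2}(e)$, at a distance comparable with $r$ from $E$. Since $\alpha$ does not vanish on it, it meets $\Pi$ at two points with different values of $u$. Apply (C1) to the vertical rectangle through these points. It shows that the two values differ by less than a fixed integer $N$. Colour by $u$ modulo $N$.
\end{proof}

\begin{example}
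Let $S\subset[0,1]^2$ be the Sierpi\'nski carpet. Then $\bigcup_{j\ge0}3^jS$ is a level set in $\R^3$: colour the holes by the parity of their generation. A plane and a half-line are not level sets. Neither is the cusp $\{y^2=x^3,\ z=0\}$, although it is the zero set of a polynomial mapping and is homeomorphic to a line.
\end{example}

\begin{corollary}
The zero set of a nonconstant polynomial $P:\C^k\to\C$, $k\ge2$, is a level set.
\end{corollary}

\begin{proof}
Let $\alpha$ be the winding number of $P$, and let $N=\deg P$. Fix $x$ with $P(x)\ne0$, and write $d=d(x)$. For a unit vector $v$,
$$
P(x+\zeta v)=P(x)\prod_j(1-\zeta/\zeta_j),
$$
with at most $N$ factors and $|\zeta_j|\ge d$. Hence $|\nabla P(x)|\le N|P(x)|/d$, which gives (C1). Also, $\mathcal M(r):=\max_{B_r(x)}|P|$ is at most $(1+r/d)^N|P(x)|$. By Cauchy's estimate,
\begin{equation}\label{cauchy}
d(x')\ge r|P(x')|/\mathcal M(3r)\qquad(x'\in B_r(x)).
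\end{equation}
Consider a path from $x$ in a complex line, of length at most $Td$, that avoids the open discs of radius $d/(4N)$ around the roots on this line. The factorization and \eqref{cauchy} bound its length $\ell$ in terms of $N$ and $T$. The components of the union of these discs have diameter at most $d/2$. A segment can be diverted around them at a cost $O(d)$.

For (C3), use the complex line through a nearest zero. Some circle centred at $x$, with radius between $2d$ and $3d$, avoids the discs. The winding number along it is positive. Join it to $x$ by a diverted radius.

For (C2), put $r=2\cdot3^Nd$, and choose $x'\in B_r(x)$ with $|P(x')|=\mathcal M(r)$. The maximum principle on complex lines gives $\mathcal M(3r)\le3^N\mathcal M(r)$. So $d(x')\ge2d$ by \eqref{cauchy}. Join $x$ to $x'$ by a diverted segment.
\end{proof}

Composition with a quasiconformal homeomorphism usually destroys both the Lipschitz and the covering property. The criterion, however, survives.

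\begin{corollary}
A quasiconformal homeomorphism $\Phi$ of $\R^n$ maps level sets to level sets.
\end{corollary}

\begin{proof}
Both $\Phi$ and its inverse are quasisymmetric \cite[Chapter~11]{Hei}. That is, for some increasing function $\eta$ with $\eta(0+)=0$,
$$
|x-x'|\le t|x-x''|\ \Longrightarrow\ |\Phi(x)-\Phi(x')|\le\eta(t)|\Phi(x)-\Phi(x'')|,
$$
and likewise for $\Phi^{-1}$. Let $E$ be a level set, and let $d'$ and $\ell'$ refer to the complement of $\Phi(E)$. For a fixed small $\epsilon$, the ball $B_{\epsilon d(x)}(x)$ is mapped into $B_{d'(\Phi(x))/4}(\Phi(x))$. Hence the image of a path is homotopic, with fixed endpoints, to a path with $\ell'\le C_1(\ell+1)$, cf.\ \cite{GO}. The same holds for $\Phi^{-1}$. Loops with $\ell'<\log2$ are contractible. So (C1) and (C3) pass to the image.

Iterating (C2) $j$ times gives a point $x'$ with $d(x')\ge2^jd(x)$ and $|x'-x|\le C_2d(x')$, where $C_2$ does not depend on $j$. Let $e\in E$ be nearest to $x$. Applying quasisymmetry at $e$ and then at $x'$, we get
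$$
d'(\Phi(x))\le\eta(2^{-j})\,|\Phi(x')-\Phi(e)|\le\eta(2^{-j})\,\eta(C_2+1)\,d'(\Phi(x')).
$$
A fixed large $j$ gives (C2) for the image.
\end{proof}

The last corollary contains Cs\"ornyei's example \cite{Cso} and identifies all sets that can replace the plane in it.

\begin{corollary}
A nonempty closed set $E\subset\R^n$ is contained in a level set if and only if it is nowhere dense and {\rm(C2)} holds on its complement with a common constant.
\end{corollary}

\begin{proof}
Suppose that a Lipschitz quotient $f$ vanishes on $E$. Then $E$ is nowhere dense. Lifting an outward ray from $f(x)$ gives a $1$-Lipschitz path $\gamma$ with
$$
d(\gamma(t))\ge\max\{d(x)-t,\ ct/L\}.
$$
Stopping at $t=2Ld(x)/c$ gives (C2).

Conversely, place in the middle of each Whitney cube of $\R^n\setminus E$ a similar copy of the body $\{|x_1|+|x'|\le7\}\subset\R\times\R^{n-1}$. Let its size be a small fixed fraction of the size of the cube. Let $E'$ be the union of $E$ and the corresponding copies of the sphere $\{x_1=0,\ |x'|=1\}$. This set is closed and nowhere dense.

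Take the phase $\mu(x_1,|x'|)$ from \eqref{mu} on each body, and $1$ elsewhere. Its derivative is $O(1/d(\cdot,E'))$, so its winding number satisfies (C1). Meridians of a nearby sphere give (C3). Close to a sphere, (C2) is obtained by moving away from the sphere. Elsewhere, the distances to $E$ and $E'$ are comparable. There we apply (C2) for $E$ a fixed number of times, going around the bodies. Hence $E'$ is a level set.
\end{proof}

\begin{remark}
By Proposition~\ref{sets}, every level set $E$ above yields a uniformly regular pair, consisting of a Lipschitz graph and a subspace, with intersection $E\times\{0\}$. Alternating projections for this pair converge locally at a linear rate \cite{LLM,KT}. Thus uniform regularity and linear convergence are compatible with a fractal solution set, although in codimension two the solution set is always topologically stable.
\end{remark}

\end{document}
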